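# Dimension-Free Attribution Budgets for SHAP-Guided Kernel Actor-Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

SHAP-guided kernel actor-critic places the Shapley values of a Value Critic on the diagonal of the Actor's Mahalanobis matrix. The trace of this matrix is then a sum of absolute attributions, which we call the *attribution budget*. The efficiency axiom controls only the signed sum, and existing analyses lose a factor equal to the state dimension $d$. We determine the order of the budget for every normalized product kernel and every background sample. With kernel mean embeddings (KME), the budget of a unit-norm critic is at most $2$, and at most $\sqrt2$ for nonnegative kernels. With conditional mean embeddings (CME), it is at most the square root of the *ridge leverage score* of the state. The proof shows that the CME estimators of all coalitions are nested orthogonal projections of a single vector. Both attribution maps are also Lipschitz from $\ell_2$ to $\ell_1$ with constants independent of $d$, which yields a dimension-free robustness bound for the policy. Explicit examples show that the budget and Lipschitz bounds are sharp up to universal constants.

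## 1 Introduction

Shapley values (Shapley, 1953; Lundberg & Lee, 2017) are usually computed for a person to read. The RSA2C algorithm of Li et al. (2026) uses them as a metric. It computes the RKHS-SHAP values (Chau et al., 2022) of a kernel critic and makes them the inverse squared length-scales of the Actor's kernel. Their absolute size now determines how sharply the policy reacts to the state.

RSA2C has an interventional variant, based on KME, and an observational variant, based on CME. Li et al. report that on their larger tasks the first produces small, concentrated attributions, while the second spreads attribution over many coordinates. Their analysis treats each coordinate separately, so its bounds grow linearly in $d$ for both variants.

A bound on the whole attribution vector meets two obstacles: *cancellation* and *refitting*. Positive and negative attributions cancel in the efficiency identity, so a bounded critic may have a large absolute sum. Moreover, CME solves a different ridge regression for every coalition. Its weights are signed and do not obey the tower property of conditional expectations. This leads to our question: *how much total attribution can a kernel critic pass to its Actor, and how far can a state perturbation move it?*

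### 1.1 Contribution

**(i) A constant budget for KME.** We prove a Bessel-type inequality that confines the attribution vector to an ellipsoid independent of the critic. For an RBF critic $V$, it gives the budget $\sqrt2\|V\|$ in every dimension.

**(ii) A leverage budget for CME.** The same inequality holds for the empirical CME, with the ellipsoid given by the Shapley values of the ridge leverage score. The mean budget over the sample is at most $\|V\|\sqrt{d_\lambda}$, where $d_\lambda$ is the effective dimension. No assumption is made on the state distribution.

**(iii) Dimension-free stability.** For an RBF kernel of unit length-scale, the attribution vector is $3\|V\|$-Lipschitz under KME and $4\lambda^{-1/2}\|V\|$-Lipschitz under CME, from $\ell_2$ to $\ell_1$. We deduce a bound on the return under $\ell_\infty$ observation attacks.

**(iv) Tightness.** The factors $\sqrt{d_\lambda}$ and $\lambda^{-1/2}$ are necessary. The budget can reach order $\sqrt d$ for exact observational SHAP, and for KME with a non-product kernel.

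### 1.2 Related Works

**Robustness of attributions.** The closest result is the bound on Shapley functionals of Chau et al. (2022), which Li et al. (2026, Theorem 4.8) extend to perturbed critics. It is a per-feature bound and costs a factor $d$ in $\ell_1$. Its observational version also assumes that every population CME lies in a vector-valued RKHS. Lin et al. (2023, Theorem 1) treat the larger class of Lipschitz models and obtain a factor $2\sqrt d$ in $\ell_2$, hence $2d$ in $\ell_1$. Their observational bound needs conditional laws that are Lipschitz in total variation. For product-kernel models, we remove the factor $d$, and we treat the CME estimator directly without either assumption.

**Structure of Shapley values.** Mohammadi et al. (2025; 2026) use product kernels to compute Shapley values quickly. The expression of Shapley values through odd Fourier coefficients is known (Gorji et al., 2025; Fumagalli et al., 2026), and we use it for KME.

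**Kernel ridge regression.** Leverage scores and effective dimension are standard measures of statistical and computational cost (Caponnetto & De Vito, 2007; Alaoui & Mahoney, 2015). Our proof implies that leverage increases when a feature is added, which is the Schur-complement form of Oppenheim's (1930) inequality. To our knowledge, the nested-projection representation of the CMEs and its consequences for attribution are new.

## 2 Preliminaries

### 2.1 Markov Decision Process

We consider states in $\mathbb R^d$, rewards in $[0,1]$ and a discount $\gamma\in(0,1)$. The expected discounted return of a policy $\pi$ is $J(\pi)$. Action values lie in $[0,(1-\gamma)^{-1}]$, so the performance difference lemma (Kakade & Langford, 2002) gives

$$|J(\pi)-J(\tilde\pi)|\le(1-\gamma)^{-2}\sup_s \mathrm D_{\rm TV}\big(\pi(\cdot|s),\tilde\pi(\cdot|s)\big).\tag{1}$$

### 2.2 RKHS-SHAP

**Shapley value.** A game $v$ assigns a number to each coalition $C\subseteq[d]$. Its Shapley value for feature $i$ is the mean of $v(C\cup\{i\})-v(C)$, where $C$ is the set preceding $i$ in a uniformly random order. These values sum to $v([d])-v(\emptyset)$.

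**Product kernels.** Let $k=\prod_jk_j$, with feature maps $\psi_j:\mathbb R\to\mathcal H_j$. Its RKHS is $\mathcal H=\bigotimes_j\mathcal H_j$, with feature map $\psi=\bigotimes_j\psi_j$. Write $k_C=\prod_{j\in C}k_j$, with $k_\emptyset=1$. The critic is $V\in\mathcal H$, and $\|V\|$ is its RKHS norm.

**The two estimators.** Fix background states $z^1,\dots,z^n$, a ridge parameter $\lambda>0$ and a query state $s$. Put $\mathbf K_C=(k_C(z^a,z^b))_{a,b}$ and $\mathbf k_C=(k_C(s,z^a))_a$. The games of Chau et al. (2022) are

$$v^{\rm KME}(C)=\frac1n\sum_aV(s_C,z^a_{\bar C}),\qquad v^{\rm CME}(C)=\sum_a\beta^C_a\,V(s_C,z^a_{\bar C}),$$

where $\bar C=[d]\setminus C$ and $\beta^C=(\mathbf K_C+n\lambda I)^{-1}\mathbf k_C$. Their Shapley vectors are $\phi^{\rm KME}(V,s)$ and $\phi^{\rm CME}(V,s)$. We use the CME formula for all coalitions. Appendix A.8 covers the variant that sets the two endpoint values exactly.

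## 3 Attribution Budget of RSA2C

RSA2C requires nonnegative importances. We obtain them in the usual way, as mean absolute attributions.

**Definition 3.1** (Gated Actor). Let

$$w_i=\max\Big\{\varepsilon_0,\frac1n\sum_a|\phi_i(V,z^a)|\Big\},\qquad W=\operatorname{diag}(w),\qquad \kappa_W(s,x)=e^{-\frac12(s-x)^\top W(s-x)}.$$

The policy is Gaussian with covariance $\Sigma$ and mean $h_W(s)=\sum_q\kappa_W(s,x^q)\,\mathbf c_q$, for dictionary centers $x^q$ and coefficients $\mathbf c_q$.

We call $\|\phi(V,s)\|_1$ the *attribution budget* at $s$. Its mean bounds $\operatorname{tr}W-d\varepsilon_0$. In turn, $\operatorname{tr}W=\max_{\|\xi\|_\infty\le1}\xi^\top W\xi$ measures how large a coordinatewise perturbation can look to the Actor.

The budget will be controlled by two games that do not involve the critic.

**Definition 3.2** (Reference games). Let $\nu^{\rm KME}$ and $\nu^{\rm CME}$ be the Shapley vectors of the respective games

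$$\mathcal M_C(s)=\frac2n\sum_a\big(1-k_C(s,z^a)\big),\qquad \mathcal N_C(s)=\frac{1-\mathbf k_C^\top(\mathbf K_C+n\lambda I)^{-1}\mathbf k_C}{\lambda}.$$

For a normalized kernel, $\mathcal N(s):=\mathcal N_{[d]}(s)\le1/\lambda$ is the ridge leverage score of $s$. Equivalently, $\lambda\mathcal N(s)$ is the Gaussian-process posterior variance at $s$ under noise variance $n\lambda$. Its sample mean is the effective dimension:

$$\frac1n\sum_a\mathcal N(z^a)=d_\lambda:=\operatorname{tr}\big[\mathbf K_{[d]}(\mathbf K_{[d]}+n\lambda I)^{-1}\big]\le\min\{n,1/\lambda\}.$$

## 4 Theoretical Guarantees

**Assumption 4.1** (Normalization). For all $j$ and $t$, $k_j(t,t)=1$.

**Assumption 4.2** (Smooth features). Each $\psi_j$ is continuously differentiable, with $\|\psi_j'\|\le L$.

An RBF kernel whose length-scales are all at least $l$ satisfies both, with $L=1/l$. We first bound the budget, then its response to perturbations, and finally the change in return. All proofs are in Appendix A.

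**Step 1: Budget without perturbation.**

**Theorem 4.3** (KME budget). *Under Assumption 4.1, $\nu^{\rm KME}$ is nonnegative and, for all $\sigma\in\mathbb R^d$,*

$$\Big|\sum_i\sigma_i\phi_i^{\rm KME}(V,s)\Big|\le\|V\|\Big(\sum_i\sigma_i^2\nu_i^{\rm KME}\Big)^{1/2}.$$

*Consequently,*

$$\|\phi^{\rm KME}(V,s)\|_1\le\|V\|\sqrt{\mathcal M_{[d]}(s)}.$$

*This is at most $2\|V\|$, and at most $\sqrt2\|V\|$ if $k\ge0$. Equality holds in the last display when $n=1$ and $V=\psi(s)-\psi(z^1)$.*

**Theorem 4.4** (CME budget). *Under Assumption 4.1, $\nu^{\rm CME}$ is nonnegative and, for all $\sigma\in\mathbb R^d$,*

$$\Big|\sum_i\sigma_i\phi_i^{\rm CME}(V,s)\Big|\le\|V\|\Big(\sum_i\sigma_i^2\nu_i^{\rm CME}\Big)^{1/2}.$$

*Consequently,*

$$\|\phi^{\rm CME}(V,s)\|_1\le\|V\|\sqrt{\mathcal N(s)-\tfrac1{1+\lambda}},\qquad \frac1n\sum_a\|\phi^{\rm CME}(V,z^a)\|_1\le\|V\|\sqrt{d_\lambda}.$$

*The last two bounds also hold for the vector of marginal contributions along any fixed order of the features.*

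In both cases $|\phi_i|\le\|V\|\sqrt{\nu_i}$, so the background sample caps each attribution before any critic is trained. For an RBF critic, at most $\sqrt2\|V\|/t$ features can receive a KME attribution of magnitude above $t$. CME has room for $\sqrt{d_\lambda}$ in place of $\sqrt2$, which is consistent with the contrast reported by Li et al.

The last statement of Theorem 4.4 covers every permutation-sampling estimator. In particular, $N$ independent orders estimate $\phi^{\rm CME}$ with mean squared Euclidean error at most $\|V\|^2\mathcal N(s)/N$.

**Step 2: Attributions with perturbation.**

**Theorem 4.5** (Dimension-free stability). *Under Assumptions 4.1 and 4.2, for all $s,\tilde s\in\mathbb R^d$,*

$$\|\phi^{\rm KME}(V,s)-\phi^{\rm KME}(V,\tilde s)\|_1\le3L\|V\|\,\|s-\tilde s\|_2,$$

$$\|\phi^{\rm CME}(V,s)-\phi^{\rm CME}(V,\tilde s)\|_1\le\frac{4L\|V\|}{\sqrt\lambda}\,\|s-\tilde s\|_2.$$

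*Moreover, replacing each $z^a$ by $\tilde z^a$ changes $\phi^{\rm KME}$ by at most $3L\|V\|\,n^{-1}\sum_a\|z^a-\tilde z^a\|_2$ in $\ell_1$.*

The critic itself has Lipschitz constant at most $L\|V\|$. Thus all $d$ KME attributions together obey three times the bound for this single scalar.

**Step 3: Return with perturbation.**

We perturb the gate and the observation together. The matrix $\tilde W$ is computed from a critic $\tilde V$, queried at states within Euclidean distance $\varepsilon$ of the $z^a$, with the background unchanged. An adversary, as in Zhang et al. (2020), shows the agent a state $b(s)$ with $\|b(s)-s\|_\infty\le\tau$. The policy $\tilde\pi$ has mean $h_{\tilde W}(b(s))$ and covariance $\Sigma$.

**Theorem 4.6** (Robustness of the gated policy). *Let Assumptions 4.1 and 4.2 hold, and suppose $\|b(s)-x^q\|_\infty\le D$ for all $s,q$. Put $(b_1,b_2)=(2,3)$ for KME and $(b_1,b_2)=(\sqrt{d_\lambda},4/\sqrt\lambda)$ for CME. Then $\operatorname{tr}W\le d\varepsilon_0+b_1\|V\|$, and*

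$$|J(\pi)-J(\tilde\pi)|\le\frac{\|\Sigma^{-1}\|^{1/2}\sum_q\|\mathbf c_q\|_2}{2(1-\gamma)^2}\left[\tau\sqrt{d\varepsilon_0+b_1\|V\|}+\frac{D^2}2\Big(b_1\|V-\tilde V\|+b_2L\varepsilon\|\tilde V\|\Big)\right].$$

For $\varepsilon_0\le1/d$, the dimension disappears from this bound, although the adversary may move every coordinate by $\tau$. The critic's norm is controlled by its own regularizer. If the regularized TD loss of Li et al., with penalty $\frac{\lambda_V}2\|V\|^2$, is no larger at $V$ than at zero, then $\|V\|\le\lambda_V^{-1/2}$.

## 5 Tightness Results

Theorem 4.3 already includes a case of equality. The next examples address the remaining factors and the product assumption.

**Theorem 5.1** (Lower bounds). *Each statement holds for a suitable critic with $\|V\|=1$ and a suitable background. Parts (i) and (ii) use the RBF kernel of unit length-scale.*

*(i) For every even $d$, there is $\lambda$ with $d_\lambda\le3d$ and $\|\phi^{\rm CME}(V,z^a)\|_1\ge\sqrt d/8$ for all $a$. The exact observational Shapley values under the uniform law on this background also have mean budget at least $\sqrt d/8$.*

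*(ii) For every $\lambda\in(0,1]$, with $d=n=2$, there are states $s,\tilde s$ at distance $1$ such that $\|\phi^{\rm CME}(V,s)\|_1\ge1/(14\sqrt\lambda)$ and $\phi^{\rm CME}(V,\tilde s)=0$.*

*(iii) For every even $d$, there is a smooth, stationary, normalized kernel, not of product form, for which $\|\phi^{\rm KME}(V,s)\|_1\ge\frac34\sqrt d$ at some state $s$.*

Part (i) also shows a bias that no amount of data removes. If $\lambda\ge256/d$, Theorem 4.4 caps the CME budget at $\sqrt d/16$ for every sample. On this distribution, the mean $\ell_1$ error relative to exact observational SHAP is therefore at least $\sqrt d/16$.

## 6 Conclusion

For product kernels, the total attribution of a critic is governed by its RKHS norm under KME, and by that norm times the square root of leverage under CME. These bounds control the trace of the Actor's metric. Together with the Lipschitz estimates, they give a robustness guarantee that does not deteriorate with the number of state coordinates.

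**Limitations.** A critic that fits a difficult task may need a large norm. We do not analyze CME under a moving background, changes in the Actor's dictionary or coefficients, or convergence of training. The constants $3$ and $4$ are not claimed to be optimal, and we report no simulations.

## A Proof of Theoretical Guarantees

### A.1 Constants and Notation

- The vectors $u_j=\psi_j(s_j)$ and $y_j^a=\psi_j(z^a_j)$ have unit norm. We write $u_C=\bigotimes_{j\in C}u_j$, and similarly $y^a_C$ and $\mathcal H_C$. Each tensor factor always occupies its own slot.
- For $\sigma\in\mathbb R^d$ and $T\subseteq[d]$, let $g(T)$ be the mean of $\sigma_i$ over $i\in T$, with $g(\emptyset)=0$.
- For $Y=(Y_1,\dots,Y_n)\in\mathcal H^n$, put $|Y|^2=\sum_a\|Y_a\|^2$. We equip $\mathcal H^n$ with the inner product
$$\langle Y,Y'\rangle_*=\Big\langle\sum_aY_a,\sum_aY'_a\Big\rangle+n\lambda\sum_a\langle Y_a,Y'_a\rangle.$$
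- Let $\Pi_C$ be the $*$-orthogonal projection onto the closed subspace
$$\mathcal L_C=\{Y:\ Y_a\in y^a_C\otimes\mathcal H_{\bar C}\text{ for all }a\}.$$
These subspaces *shrink as $C$ grows* and do not depend on $s$.
- For $x\in\mathcal H$, put $Ex=(x,\dots,x)/(n+n\lambda)$. Then $\langle Ex,Y\rangle_*=\langle x,\sum_aY_a\rangle$ and $\|Ex\|_*\le\|x\|$.
- Let $R_{a,j}$ be the reflection of $\mathcal H_j$ that exchanges $u_j$ and $y_j^a$, or the identity if they coincide. Put $R_a=\bigotimes_jR_{a,j}$.

### A.2 Supporting Lemmas

The three lemmas are proved in Appendix A.8.

**Lemma A.1** (Parity expansion). *Let $n=1$ and $y_j=y_j^1$. Define*

$$e_T=\bigotimes_{j\in T}\frac{u_j-y_j}2\otimes\bigotimes_{j\notin T}\frac{u_j+y_j}2,\qquad p(T)=\|e_T\|^2.$$

*The $e_T$ are orthogonal, $\sum_Tp(T)=1$, and*

$$\sum_i\sigma_i\phi_i^{\rm KME}=\langle V,\Psi\rangle,\qquad \Psi=2\sum_{|T|\text{ odd}}g(T)e_T,\qquad \nu_i^{\rm KME}=4\sum_{T\ni i,\ |T|\text{ odd}}\frac{p(T)}{|T|}.$$

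**Lemma A.2** (CMEs are nested projections). *Define $B^C\in\mathcal H^n$ by $B^C_a=\beta^C_a\,y^a_C\otimes u_{\bar C}$. Then*

$$B^C=\Pi_CE\psi(s),\qquad \|B^C\|_*^2=1-\lambda\mathcal N_C(s),\qquad v^{\rm CME}(C)=\sum_a\langle R_aV,B^C_a\rangle.$$

*Moreover, every $Y\in\mathcal H^n$ satisfies*

$$\Big|\sum_a\langle R_aV,Y_a\rangle\Big|\le\|V\|\sqrt n\,|Y|,\qquad \sqrt n\,|Y|\le\lambda^{-1/2}\|Y\|_*.\tag{2}$$

**Lemma A.3** (Rotation bound). *Index the standard basis of $(\mathbb R^2)^{\otimes d}$ by the set $T$ of slots holding the second basis vector. Let $u=\bigotimes_j(\cos\theta_j,\sin\theta_j)$, and let $G$ be diagonal with entries $g(T)$, where $\|\sigma\|_\infty\le1$. Let $J_j$ be rotation by $\pi/2$ in slot $j$, and $J_\alpha=\sum_j\alpha_jJ_j$. Then $\|J_\alpha Gu\|^2\le8\|\alpha\|_2^2$.*

### A.3 Proof of Theorem 4.3

For $n=1$, Lemma A.1 gives $\nu^{\rm KME}\ge0$. Orthogonality and Jensen's inequality give

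$$\|\Psi\|^2=4\sum_{|T|\text{ odd}}g(T)^2p(T)\le4\sum_{|T|\text{ odd}}\frac{p(T)}{|T|}\sum_{i\in T}\sigma_i^2=\sum_i\sigma_i^2\nu_i^{\rm KME}.$$

This proves the first inequality for $n=1$. In general, $\phi^{\rm KME}$ and $\nu^{\rm KME}$ are averages of their one-point versions, and concavity of the square root completes the argument.

For the budget, take $\sigma_i=\operatorname{sign}\phi_i$ and use $\sum_i\nu_i^{\rm KME}=\mathcal M_{[d]}(s)$. If $n=1$ and $V=\psi(s)-\psi(z^1)$, efficiency gives $\sum_i\phi_i=\|V\|^2=\mathcal M_{[d]}(s)$, which forces equality. ∎

### A.4 Proof of Theorem 4.4

Fix an order and relabel the features so that its initial segments are $C_i=\{1,\dots,i\}$. Since the subspaces $\mathcal L_{C_i}$ decrease, the operators $\Pi_{C_{i-1}}-\Pi_{C_i}$ project onto mutually orthogonal subspaces. By Lemma A.2, the increments

$$D^i=B^{C_i}-B^{C_{i-1}}$$

are therefore $*$-orthogonal, and

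$$\|D^i\|_*^2=\|B^{C_{i-1}}\|_*^2-\|B^{C_i}\|_*^2=\lambda\big(\mathcal N_{C_i}-\mathcal N_{C_{i-1}}\big).$$

In particular, the leverage game is monotone and $\nu^{\rm CME}\ge0$. Applying (2) to $Y=\sum_i\sigma_iD^i$ yields

$$\Big|\sum_i\sigma_i\big(v^{\rm CME}(C_i)-v^{\rm CME}(C_{i-1})\big)\Big|\le\|V\|\Big(\sum_i\sigma_i^2\big(\mathcal N_{C_i}-\mathcal N_{C_{i-1}}\big)\Big)^{1/2}.$$

Undo the relabeling, average over orders and use concavity to obtain the first claim. Choosing signs for $\sigma$ gives the pointwise budget, both for one order and for the average, because $\mathcal N_\emptyset=1/(1+\lambda)$. One more use of concavity gives the sample mean. ∎

### A.5 Proof of Theorem 4.5

Move the query along the segment from $s$ to $\tilde s$, parametrized by $[0,1]$, and let a dot denote the derivative. Normalization gives $\dot u_j\perp u_j$. Hence

$$\rho^2:=\sum_j\|\dot u_j\|^2=\|\dot\psi\|^2\le L^2\|s-\tilde s\|_2^2.$$

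Fix $\sigma$ with $\|\sigma\|_\infty\le1$. It suffices to bound $|\sum_i\sigma_i\dot\phi_i|$ at each point of the segment by $3\rho\|V\|$ for KME and by $4\rho\|V\|/\sqrt\lambda$ for CME.

**Part 1: KME.** By averaging, assume $n=1$. We show that $\|\dot\Psi\|\le3\rho$.

At the current point, choose an orthonormal pair in each $\mathcal H_j$ in which

$$u_j=(\cos\theta_j,\sin\theta_j),\qquad y_j=(\cos\theta_j,-\sin\theta_j).$$

We may enlarge $\mathcal H_j$ if it is one-dimensional. In the notation of Lemma A.3, $e_T=P_Tu$, where $P_T$ projects onto the basis vector indexed by $T$. Write $\dot u_j=\alpha_jJ_ju_j+r_j$, with $r_j$ orthogonal to the chosen plane. The $j$-th factor of $e_T$ has derivative $\dot u_j/2$, whether or not $j\in T$.

Either coordinate projection $P$ of the plane satisfies $PJ_j+J_jP=J_j$. The $\alpha_j$ therefore contribute $\frac12(P_TJ_\alpha+J_\alpha P_T)u$ to $\dot e_T$. Let $P_{\rm odd}$ and $P_{\rm even}$ be the sums of the $P_T$ over odd and even sets. Since $J_\alpha$ reverses parity, the contribution to $\dot\Psi$ is

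$$P_{\rm odd}GJ_\alpha u+P_{\rm even}J_\alpha Gu.$$

These two terms are orthogonal. We have $\|G\|\le1$ and $\|J_\alpha u\|=\|\alpha\|_2$, so Lemma A.3 bounds the squared norm of their sum by $9\|\alpha\|_2^2$.

The vector $r_j$ contributes

$$r_j\otimes\sum_{T\subseteq[d]\setminus\{j\}}g(T^\circ)\,e_T^{(-j)}.$$

Here $T^\circ$ is whichever of $T$ and $T\cup\{j\}$ has odd size, and $e_T^{(-j)}$ omits slot $j$. This vector has norm at most $\|r_j\|$, and it leaves the chosen plane only in slot $j$. These contributions are thus orthogonal to one another and to the previous one. It follows that

$$\|\dot\Psi\|^2\le9\|\alpha\|_2^2+\sum_j\|r_j\|^2\le9\rho^2.$$

Exchanging $s$ and $z^1$ changes $\Psi$ to $-\Psi$, so the same bound applies to the motion of each background point.

**Part 2: CME.** It suffices to treat one order, with the notation of Appendix A.4. Put $\sigma_0=\sigma_{d+1}=0$ and $\delta_i=\sigma_i-\sigma_{i+1}$. The signed sum of marginal contributions is $\sum_{i=0}^d\delta_iv(C_i)$.

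Define two operators acting on slot $l$, each of norm $\|\dot u_l\|$:

$$F_lx=\langle u_l,x\rangle\dot u_l,\qquad S_{a,l}x=\langle y^a_l,x\rangle R_{a,l}\dot u_l.$$

Differentiate $v(C)=\sum_a\beta^C_a\langle V,u_C\otimes y^a_{\bar C}\rangle$, and then apply the reflections belonging to the current point. This gives

$$\dot v(C)=\sum_a\Big\langle R_aV,\ \dot B^C_a-\sum_{l\notin C}F_lB^C_a+\sum_{l\in C}S_{a,l}B^C_a\Big\rangle.$$

Consequently, $\sum_i\delta_i\dot v(C_i)=\sum_a\langle R_aV,Y'_a-Y''_a+Y'''_a\rangle$, where

$$Y'=\sum_{i=1}^d\sigma_i(\Pi_{C_i}-\Pi_{C_{i-1}})E\dot\psi,\qquad Y''_a=\sum_lF_lX^l_a,\qquad Y'''_a=\sum_lS_{a,l}Z^l_a,$$

$$X^l=\sum_{i<l}\delta_iB^{C_i}=\sum_{1\le i<l}\sigma_iD^i-\sigma_lB^{C_{l-1}},\qquad Z^l=\sum_{i\ge l}\delta_iB^{C_i}=\sigma_lB^{C_l}+\sum_{i>l}\sigma_iD^i.$$

Orthogonality of the projections gives $\|Y'\|_*\le\rho$. The terms in the last expression for $X^l$ are orthogonal, so $\|X^l\|_*\le\|B^\emptyset\|_*\le1$. The triangle inequality gives $\|Z^l\|_*\le2$.

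The vector $X^l_a$ has the factor $u_j$ in every slot $j\ge l$. For $l<l'$, the vectors $F_lX^l_a$ and $F_{l'}X^{l'}_a$ therefore have the orthogonal factors $u_{l'}$ and $\dot u_{l'}$ in slot $l'$. Hence

$$|Y''|^2\le\sum_l\|\dot u_l\|^2|X^l|^2\le\frac{\rho^2}{n\lambda}.$$

Similarly, $Z^l_a$ has the factor $y^a_j$ in every slot $j\le l$. For $l<l'$, the corresponding terms of $Y'''_a$ have the orthogonal factors $R_{a,l}\dot u_l$ and $y^a_l=R_{a,l}u_l$ in slot $l$. Hence $|Y'''|^2\le4\rho^2/(n\lambda)$.

Altogether, $|Y'-Y''+Y'''|\le4\rho/\sqrt{n\lambda}$. The first inequality in (2) finishes the proof. ∎

### A.6 Proof of Theorem 4.6

The trace bound follows from Theorems 4.3 and 4.4. The map $t\mapsto\max\{\varepsilon_0,t\}$ is 1-Lipschitz, and $\phi$ is linear in the critic. The budget bounds for $V-\tilde V$ and Theorem 4.5 for $\tilde V$ therefore give

$$\|w-\tilde w\|_1\le b_1\|V-\tilde V\|+b_2L\varepsilon\|\tilde V\|.$$

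The functions $e^{-t^2/2}$ and $e^{-t}$ are 1-Lipschitz on $[0,\infty)$. Changing first the state and then the matrix, we obtain

$$|\kappa_W(s,x^q)-\kappa_{\tilde W}(b(s),x^q)|\le\tau\sqrt{\operatorname{tr}W}+\tfrac12D^2\|w-\tilde w\|_1.$$

Multiplying by $\sum_q\|\mathbf c_q\|_2$ bounds the distance between the policy means. By Pinsker's inequality, the total variation distance is at most $\frac12\|\Sigma^{-1}\|^{1/2}$ times that distance. Now apply (1). ∎

### A.7 Proof of Theorem 5.1

For (i) and (ii), let

$$f(t)=\frac{e^{-(t-1)^2/2}-e^{-(t+1)^2/2}}{\sqrt{2(1-e^{-2})}},\qquad V(x)=f(x_d)\prod_{j<d}e^{-x_j^2/2}.$$

Then $\|V\|=1$, $f(0)=0$ and $f(\pm1)=\pm c$, where $c=\sqrt{(1-e^{-2})/2}>0.657$.

**(i)** Put $m=d-1$, which is odd. For $U\in\{\pm1\}^m$, let $U_d=\operatorname{sign}\sum_{j\le m}U_j$. The background consists of the $2^m$ points $(\eta U_1,\dots,\eta U_m,U_d)$. Set $\lambda=\eta^3$ and let $\eta\to0$ with $m$ fixed. This is a flat limit in the sense of Barthelmé & Usevich (2021), and we verify what we need directly.

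On the background, $k_j=a_j+a_j'U_jU'_j$. For $j\le m$, we have $a_j\to1$ and $a'_j\sim\eta^2$, while $a_d$ and $a'_d$ are fixed and positive. Writing $\chi_T=\prod_{j\in T}U_j$ as a vector indexed by the background, we get

$$\mathbf K_C=\sum_{T\subseteq C}\omega_{C,T}\,\chi_T\chi_T^\top,\qquad \omega_{C,T}\asymp\eta^{2|T\cap[m]|}.$$

Let $P$ project onto the span of the $\chi_T$ with $T\subseteq C$ and $|T\cap[m]|\le1$. Let $H=\mathbf K_C(\mathbf K_C+n\lambda I)^{-1}$, whose rows are the weights $\beta^C$ at the background points.

We have $\mathbf K_C\succeq c_0\eta^2P$ for some $c_0>0$, so $x^\top(I-H)x=O(\eta)$ for $x$ in the range of $P$. For $x$ in the kernel of $P$, we have $x^\top Hx\le x^\top\mathbf K_Cx/(n\lambda)=O(\eta)$. Since $0\preceq H\preceq I$, it follows that $H\to P$. Taking $C=[d]$ shows that $d_\lambda$ converges to a number at most $2d$.

For uniform $U$, put $\mu=\mathbb E[U_1U_d]=\mathbb E|\sum_{j\le m}U_j|/m$. At the background point indexed by $U$, the limiting game is

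$$v(C)=cU_d\quad\text{if }d\in C,\qquad v(C)=c\mu\sum_{j\in C}U_j\quad\text{if }d\notin C.$$

Feature $j\le m$ precedes $d$ with probability $1/2$, so $\phi_j\to c\mu U_j/2$. The second and fourth moments of $\sum_{j\le m}U_j$, with Hölder's inequality, give $m\mu\ge\sqrt{m/3}$. The limiting budget is thus at least

$$cm\mu/2\ge c\sqrt{d/24}>\sqrt d/8.$$

Any sufficiently small $\eta$ proves the CME claim.

The exact observational game equals $c'U_d$ if $d\in C$ and $c'\mathbb E[U_d\mid U_C]$ otherwise, where $c'=ce^{-m\eta^2/2}$. For $j\le m$, each marginal contribution made before $d$ has inner product $c'\mu$ with $U_j$, and those made after $d$ vanish. Hence $\mathbb E|\phi_j|\ge\mathbb E[U_j\phi_j]=c'\mu/2$, and the same bound follows.

**(ii)** Let $\eta=\sqrt\lambda$, $z^\pm=\pm(\eta,1)$ and $s=(t,0)$. Coalitions containing feature 2 have value zero because $f(0)=0$. The empty coalition has value zero by symmetry. Thus $\|\phi^{\rm CME}\|_1=|v(\{1\})|$, and solving the $2\times2$ system gives

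$$v(\{1\})=c\,e^{-t^2/2}\,\frac{2e^{-(t^2+\eta^2)/2}\sinh(t\eta)}{1-e^{-2\eta^2}+2\lambda}.$$

This vanishes at $t=0$. The denominator is at most $4\lambda$, so at $t=1$ the value is at least $ce^{-3/2}/(2\sqrt\lambda)>1/(14\sqrt\lambda)$.

**(iii)** Let $\theta=d^{-1/2}$, $\omega_j=(-1)^j\theta$ and $k(x,x')=\cos\langle\omega,x-x'\rangle$. The critic $V(x)=\sin\langle\omega,x\rangle$ has norm one. Take $n=1$, $z^1=0$ and $s=(1,\dots,1)$.

By Owen's (1972) formula, $\phi_j$ is the integral over $t\in[0,1]$ of the mean marginal contribution when each other feature is present independently with probability $t$. Pairing features of opposite sign gives

$$\begin{aligned}\phi_j&=\operatorname{Im}\int_0^1(e^{\mathrm i\omega_j}-1)\prod_{l\ne j}(1-t+te^{\mathrm i\omega_l})\,dt\\&=\sin\omega_j\int_0^1\big(1-2t(1-t)(1-\cos\theta)\big)^{d/2-1}dt.\end{aligned}$$

The last integrand is at least $(1-\frac1{4d})^{d/2}\ge7/8$, and $\sin\theta\ge0.9\,\theta$. Summing over $j$ proves the claim. ∎

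### A.8 Proof of Supporting Facts

**Proof of Lemma A.1.** Since $u_j$ and $y_j$ are unit vectors, $(u_j+y_j)/2$ and $(u_j-y_j)/2$ are orthogonal, with squared norms summing to one. This proves the first two claims. Expanding each factor gives

$$u_C\otimes y_{\bar C}=\sum_T(-1)^{|T\setminus C|}e_T.$$

The game $C\mapsto(-1)^{|T\setminus C|}$ is symmetric in the members of $T$, ignores the other features and has total gain $1-(-1)^{|T|}$. Its Shapley value is therefore $2/|T|$ for $i\in T$ when $|T|$ is odd, and zero otherwise. This gives the formula for $\Psi$.

Up to an additive constant, $\mathcal M_C$ is the KME game of the critic $-2y_{[d]}$. The formula for $\nu^{\rm KME}$ follows from $\langle y_{[d]},e_T\rangle=(-1)^{|T|}p(T)$. ∎

**Proof of Lemma A.2.** Clearly $B^C\in\mathcal L_C$. Take any $Y\in\mathcal L_C$ and write $Y_a=y_C^a\otimes x_a$. Then

$$\langle B^C,Y\rangle_*=\sum_a\big[(\mathbf K_C+n\lambda I)\beta^C\big]_a\langle u_{\bar C},x_a\rangle=\sum_ak_C(s,z^a)\langle u_{\bar C},x_a\rangle=\langle E\psi(s),Y\rangle_*.$$

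Thus $B^C=\Pi_CE\psi(s)$. Taking $Y=B^C$ gives $\|B^C\|_*^2=\mathbf k_C^\top\beta^C=1-\lambda\mathcal N_C(s)$.

The isometry $R_a$ maps $u_C\otimes y^a_{\bar C}$ to $y^a_C\otimes u_{\bar C}$ for every $C$ simultaneously, which gives the formula for $v^{\rm CME}$. Finally, (2) follows from Cauchy–Schwarz and $\|Y\|_*^2\ge n\lambda|Y|^2$. ∎

**Proof of Lemma A.3.** We use the standard splitting into lowering and raising operators. Let $u_j=(\cos\theta_j,\sin\theta_j)$, and let $A_j$ act on slot $j$ by $x\mapsto\langle J_ju_j,x\rangle u_j$. Then $J_j=A_j^\top-A_j$. For $A=\sum_j\alpha_jA_j$, operators on different slots commute, so

$$AA^\top-A^\top A=\sum_j\alpha_j^2(A_jA_j^\top-A_j^\top A_j)\preceq\|\alpha\|_2^2I.$$

Cauchy–Schwarz gives $\|Ax\|^2\le\|\alpha\|_2^2\sum_j\|A_jx\|^2$. Therefore

$$\|J_\alpha x\|^2\le2\|Ax\|^2+2\|A^\top x\|^2\le2\|\alpha\|_2^2\Big(\|x\|^2+2\sum_j\|A_jx\|^2\Big).\tag{3}$$

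Take $x=Gu$ and $p(T)=\prod_{j\in T}\sin^2\theta_j\prod_{j\notin T}\cos^2\theta_j$. Computing in slot $j$ gives

$$\|A_jGu\|^2=\cos^2\theta_j\sum_{T\ni j}p(T)\big(g(T)-g(T\setminus\{j\})\big)^2.$$

The bracket in (3) is thus at most the $p$-average of

$$\Lambda(T)=g(T)^2+2\sum_{j\in T}\big(g(T)-g(T\setminus\{j\})\big)^2.$$

If $|T|\le1$, then $\Lambda(T)\le3$. If $t=|T|\ge2$, then $g(T)-g(T\setminus\{j\})=(\sigma_j-g(T))/(t-1)$, so

$$\Lambda(T)\le g(T)^2+\frac{2t}{(t-1)^2}\big(1-g(T)^2\big)\le4.$$

Substitution into (3) proves the lemma. ∎

**Exact endpoint values.** Suppose $v^{\rm CME}(\emptyset)$ is replaced by $n^{-1}\sum_aV(z^a)$ and $v^{\rm CME}([d])$ by $V(s)$. Call the two changes $\Delta_0$ and $\Delta_1$. Every attribution then increases by $(\Delta_1-\Delta_0)/d$.

The change $\Delta_0$ is independent of $s$ and satisfies $|\Delta_0|\le\|V\|$. With $\beta=\beta^{[d]}$, we have $\Delta_1=V(s)(1-\sum_a\beta_a)$. The identity

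$$\lambda\mathcal N(s)=\Big\|\psi(s)-\sum_a\beta_a\psi(z^a)\Big\|^2+n\lambda\|\beta\|_2^2$$

gives $|\sum_a\beta_a|\le\sqrt{\mathcal N(s)}$. Also, $\|\dot B^{[d]}\|_*\le\rho$ gives $|\sum_a\dot\beta_a|\le\rho/\sqrt\lambda$. Hence the budget increases by at most $(2+\sqrt{\mathcal N(s)})\|V\|$, and the Lipschitz constant by at most $(1+2/\sqrt\lambda)L\|V\|$. Both bounds remain independent of $d$.
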